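# Analog memory and integration in a switching attractor network with slow synaptic depression and facilitation

Claude

*Autonomous unpublished manuscript*

## Abstract

An attractor network with depressing and facilitating synapses may switch back and forth between a stored pattern and its antipattern. We ask what such a network retains of the cue that started it and of the weak stimuli it receives afterwards. We answer this rigorously for a large, finite network of stochastic neurons that stores one balanced pattern. The result holds in an asymptotic regime of slow synapses, low noise and unsaturated facilitation, which is specified by inequalities only. There the fraction of time spent in the pattern is an almost conserved quantity. Consequently, (*i*) the time-averaged overlap keeps the analog value given by the cue for times much longer than the facilitation time, and (*ii*) the log-odds of finding the network in the pattern integrates weak, slowly varying stimuli. We also obtain the leading corrections, which determine how the value is eventually lost. By contrast, the fixed points of the mean-field equations do not approximate a line attractor for any choice of the parameters.

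## 1 Introduction and model

A Hopfield network completes a degraded cue and, in doing so, discards the information on how good the cue was (Hopfield, 1982). Short-term synaptic depression can destabilize the retrieved state, and the activity then alternates between attractors (Pantic et al., 2002). Torres, Cortes, Marro and Kappen (2007) added facilitation to this model. They found numerically that it accelerates the alternation and strengthens the response to weak pulses. The phase diagrams of such networks were later examined in more detail (Otsubo et al., 2010; Katori et al., 2013). Rigorous work on related models has dealt with mean-field limits and stationary states, for facilitation (Galves et al., 2020) and for depression (Cormier et al., 2026).

Here we ask what the alternating network *remembers*. One might expect only a phase shift, together with a synaptic trace that fades with the facilitation time. We show that, in a suitable regime, the network holds a continuous quantity in the ratio of its two dwell times, and adds its inputs to that quantity.

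Holding a continuous quantity usually requires a feedback gain that is tuned to cancel a leak (Seung, 1996). Known alternatives use bistable subunits (Koulakov et al., 2002), derivative feedback from balanced excitation and inhibition (Lim and Goldman, 2013), locking to an oscillatory drive (Champion et al., 2023), or the phases of oscillators (Park et al., 2023). Facilitation can hold a discrete item (Mongillo et al., 2008) and can slow the drift along a continuous attractor that is already built into the weights (Itskov et al., 2011). Together with depression, it gives long transients near a marginal state (Mi et al., 2014). The work closest to our setting concerns perceptual rivalry, where dominance times represent a stimulus that is currently present (Moreno-Bote et al., 2011; Kilpatrick, 2013). As far as we know, it has not been noticed that dominance times can sustain their own ratio once the stimulus is gone.

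The mechanism is simple. Strong depression makes the output of the active neurons independent of their release probability (Abbott et al., 1997; Tsodyks and Markram, 1997). The silent neurons meanwhile accumulate resources. They take over when the product of resources and release probability reaches a threshold, which is a switch by *escape* in the sense of Wang and Rinzel (1992). Each population therefore waits for a time inversely proportional to its release probability, so that its share of the time is proportional to that probability. Unsaturated facilitation, in turn, makes the release probability proportional to the share of the time. Every share is then self-consistent, whatever the constants of proportionality.

We use the model of Torres et al. (2007), with the synapses of Tsodyks et al. (1998). There are $N$ neurons $s_i\in\{0,1\}$ and one pattern $\xi$ with exactly $N/2$ active sites. Put $\epsilon_i=2\xi_i-1$, so that the covariance rule gives the weights $\epsilon_i\epsilon_j/N$. With zero thresholds, temperature $T=1/\beta$ and a prescribed stimulus $I(t)$, the neurons are updated independently and in parallel:

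$$
\mathrm{Prob}\{s_i(t+1)=1\}=\tfrac12\{1+\tanh[2\beta h_i(t)]\},\qquad
h_i=\frac{\epsilon_i}{N}\sum_j\epsilon_jx_jF_js_j+\epsilon_iI. \tag{1}
$$

Write $\Delta g=g(t+1)-g(t)$. The resources $x_j\in[0,1]$ and the release probabilities $F_j\in[U,1]$ obey

$$
\Delta x_j=\frac{1-x_j}{\tau_{\rm rec}}-x_jF_js_j,\qquad
\Delta F_j=\frac{U-F_j}{\tau_{\rm fac}}+U(1-F_j)s_j. \tag{2}
$$

In the original notation, $F_j=U+(1-U)u_j$. The overlap with the pattern is $m=(2/N)\sum_i\epsilon_is_i$.

The relevant combinations of parameters are

$$
G=\frac{2\beta}{\tau_{\rm rec}},\quad
\Theta=\frac{e^{G-1}}{G},\quad
k=U\tau_{\rm fac},\quad
L=\frac{\Theta}{k},\quad
\lambda=\frac{L}{\tau_{\rm rec}}+\frac{L}{\tau_{\rm fac}},\quad
b(t)=4\beta I(t).
$$

It will turn out that $\Theta$ is the escape threshold and $L$ is the scale of the dwell times. Let $\tau=\max\{\tau_{\rm rec},\tau_{\rm fac}\}$. We fix any $a>0$ and consider large $\tau$, with

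$$
G\ge1,\qquad \max\{\Theta^{-1},\,k,\,\lambda\}\le\tau^{-a}. \tag{3}
$$

That is, the noise is low, facilitation is far from saturation, and the synaptic time constants exceed the dwell times. We also assume throughout that $N\ge\tau^3$ and $|b(t)|\le\tau^{-a}$.

An example, with $a=1/8$, is

$$
\tau_{\rm rec}=\tau_{\rm fac}=\tau,\qquad U=\tau^{-8/7},\qquad T=\frac{6}{\tau\ln\tau}. \tag{4}
$$

Condition (3) still holds if $U$, $\tau_{\rm rec}$ and $\tau_{\rm fac}$ in this example are multiplied by arbitrary positive constants, and $G$ by any factor between $1/2$ and $2$. In this sense no tuning is involved.

The cue is a noisy copy of the pattern, of quality $m_0$, with $0<|m_0|<1$. The synapses start from rest, $x_j=1$ and $F_j=U$, at time $-t_c$, where $t_c=\lceil G^2\tau_{\rm fac}\rceil$. Up to time $0$ the neurons are made to fire independently with probabilities $(1+\epsilon_im_0)/2$. From then on they follow (1).

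## 2 Mean-field solution

Fix $m_1$ with $|m_0|<m_1<1$. Constants in $O(\cdot)$ depend only on $a$, $m_0$ and $m_1$, and $o(\cdot)$ refers to $\tau\to\infty$. We write $A\asymp B$ if $A/B$ is bounded above and below by positive constants. Put

$$
\delta=\Theta^{-1/2},\qquad \delta_1=\delta/G^2,\qquad f_*=(1-m_1)/4 .
$$

By (3), both time constants are at least $L/\lambda\ge\Theta\tau^{2a}$. Hence $a\le1/3$ and $G\asymp\ln\tau$. Each of $\delta,k,\lambda,|b|$ is therefore smaller than any power of $1/G$. Also, $G/k$ and $1/\delta$ are both $o(\delta L)$.

Label the two populations by $\epsilon_j=\pm1$. Let $X_\pm$ and $r_\pm$ be the population averages of $\tau_{\rm rec}x_j$ and $\tau_{\rm rec}x_jF_js_j$. Let $p_\pm(t)$ be the firing probabilities at time $t$, given the past. The following relations are exact, the first two after the cue:

$$
p_\pm=\frac1{1+e^{\mp H}},\qquad
H(t+1)=G[r_+(t)-r_-(t)]+b(t),\qquad
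\Delta X_\pm=1-\frac{X_\pm}{\tau_{\rm rec}}-r_\pm. \tag{5}
$$

Define $F_\pm$ by the second equation in (2), with $p_\pm$ in place of $s_j$ and with $F_\pm(-t_c)=U$. Then $f_\pm=F_\pm/k$ satisfies

$$
\tau_{\rm fac}\,\Delta f_\pm=p_\pm(1-kf_\pm)-f_\pm+\frac1{\tau_{\rm fac}}. \tag{6}
$$

In particular, $0<f_\pm\le2$, and $f_\pm$ changes by $O(\lambda)$ in $O(L)$ steps. We call $Y_\pm=F_\pm X_\pm$ the *efficacy* of a population.

The mean-field map of Torres et al. (2007) consists of (5) and (6) with the closure $r_\pm=p_\pm Y_\pm$ and with $m=p_+-p_-$. We need to control this closure over long times.

**Lemma 1.** *With probability at least $1-1/\tau$, the following holds for all $-t_c\le t\le2\tau^2$. We have $m=p_+-p_-+O(\delta_1)$ and, whenever $f_\pm\ge f_*$,*

$$
r_\pm=p_\pm Y_\pm+O\big(\delta_1(1+p_\pm Y_\pm)\big), \tag{7}
$$

$$
\Delta Y_\pm=F_\pm\Big[1-p_\pm Y_\pm+O\big(\delta_1(1+Y_\pm)\big)\Big]. \tag{8}
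$$

*Proof.* For a neuron $j$ in population $\pm$, the difference $d_j=F_j-F_\pm$ starts at zero and obeys

$$
d_j(t+1)=(1-\tau_{\rm fac}^{-1})d_j-Up_\pm d_j+U(1-F_j)(s_j-p_\pm).
$$

Let $S_j$ solve the same recursion without the middle term. For fixed $t$, $S_j(t)$ is a sum of martingale differences whose squared bounds add up to at most $U^2\tau_{\rm fac}$. By Azuma's inequality, $|S_j(t)|>UG\sqrt{\tau_{\rm fac}}$ has probability at most $2e^{-G^2/2}$. This is smaller than any power of $1/\tau$.

Call $j$ bad if that event occurs at some time in the range considered. By a union bound and Markov's inequality, the fraction of bad neurons is at most $\tau^{-2}$, except with probability $o(1/\tau)$. For every other neuron,

$$
\max_t|d_j|\le UG\sqrt{\tau_{\rm fac}}+k\max_t|d_j|,
$$

so that $|d_j|\le2kG/\sqrt{\tau_{\rm fac}}=O(k\delta_1)$. When $f_\pm\ge f_*$, the conditional mean of $r_\pm$ is thus $p_\pm Y_\pm(1+O(\delta_1))+O(1/\tau)$.

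Given the past, $r_\pm$ is an average of $N/2$ independent variables in $[0,\tau]$. By Hoeffding's inequality, it lies within $G\tau/\sqrt N=O(\delta_1)$ of its conditional mean, except with probability $2e^{-G^2}$. The same argument applies to $m$. A union bound over time gives (7) and the claim for $m$.

Finally,

$$
Y_\pm(t+1)=\frac{F_\pm(t+1)}{F_\pm(t)}\Big[Y_\pm+F_\pm(1-r_\pm)-\frac{Y_\pm}{\tau_{\rm rec}}\Big].
$$

The prefactor is $1+O(1/\tau_{\rm fac})$, and the bracket lies in $[0,Y_\pm+1]$. Since $\tau_{\rm rec}^{-1}+\tau_{\rm fac}^{-1}=\lambda k\delta^2=O(k\delta_1)$, (8) follows from (7). ∎

From now on we work on the event of Lemma 1, and all arguments are deterministic. They also apply to the mean-field map, for which (7) holds without error.

Before turning to the dynamics, we consider the fixed points of that map. Under a constant stimulus they satisfy

$$
2\,\mathrm{artanh}\,m=G\Big[R\Big(\frac{1+m}2\Big)-R\Big(\frac{1-m}2\Big)\Big]+b, \tag{9}
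$$

where

$$
R(p)=\frac{\tau_{\rm rec}\varphi(p)}{1+\tau_{\rm rec}\varphi(p)},\qquad
\varphi(p)=p\,\frac{U+kp}{1+kp}.
$$

An approximate line of fixed points would be an interval of overlaps, each of which can be held stationary by a very small $b$. Part (a) of the next proposition excludes this.

**Proposition 2.** *(a) For each compact interval $J\subset(-1,1)$ of positive length there is $c_J>0$ with the following property. For all parameter values, whether or not they satisfy (3), some $m\in J$ requires $|b|\ge c_J$ in (9).*

*(b) Suppose that (3) holds, that $k\tau_{\rm rec}\ge G^2e^{2G}$, and that $\tau$ is large. Then $m=0$ is the only fixed point for $b=0$, and it is unstable.*

*Proof.* (a) The term $G[\,\cdots]$ in (9) is a ratio of polynomials in $m$ of degree at most four. If the claim failed, a sequence $P_n/Q_n$ of such ratios would converge uniformly on $J$ to $2\,\mathrm{artanh}\,m$. Normalize so that $\max_J|Q_n|=1$. Along a subsequence, $P_n\to P$ and $Q_n\to Q\ne0$, with $P=2Q\,\mathrm{artanh}\,m$. This is impossible, because artanh is not rational.

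(b) Since $0<R<1$, a fixed point has $|H|\le G$, and hence $p_\pm\ge e^{-G}/2$. For such $p$ we have $\tau_{\rm rec}\varphi\ge k\tau_{\rm rec}p^2/2\ge G^2/8$. Also, $0\le d\ln\varphi/d\ln p\le2$. Therefore $0\le dR/d\ln p\le16/G^2$. As $H=\ln p_+-\ln p_-$, (9) gives $|H|\le16|H|/G$, so $H=0$.

At this point, the Jacobian in the five variables $(H,X_\pm,F_\pm)$ has a nonnegative diagonal. Its first diagonal entry is $GR(1/2)\ge G/2$. The trace exceeds $5$, so some eigenvalue has modulus greater than one. ∎

Example (4) satisfies the hypothesis of (b). It thus belongs to the oscillatory phase, defined by Torres et al. (2007) as the region without stable fixed points.

## 3 Main results

We first compute the duration of a single visit to the pattern. Call $t_0$ a *$+$ onset* if

$$
H(t_0)\ge G+1,\qquad 1\le Y_+(t_0)\le2\Theta,\qquad Y_-(t_0)\le\delta\Theta .
$$

A *$-$ onset* is defined by exchanging the populations and reversing the sign of $H$.

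For $0\le y\le1$, let $W(y)\in[0,1]$ solve $We^{1-W}=y$. Extend this increasing function by $0$ for $y<0$ and by $1$ for $y>1$. Put

$$
c=\int_0^1\frac{dv}{1-W(v)/G}=1+O(1/G),\qquad B=2/f_* .
$$

**Lemma 3.** *Let $t_0\le\frac32\tau^2$ be a $+$ onset with $f_\pm(t_0)\ge\frac43f_*$. Put $b_0=b(t_0)$, and let $\nu$ be the maximum of $|b(t)-b_0|$ over $t_0\le t\le t_0+BL$. Then there is a $-$ onset at a time $t_0+\ell_+$, where $\ell_+\asymp L$ and*

$$
\ell_+=\frac{c\,L\,e^{b_0}}{f_-(t_0+\ell_+)}
\Big[1+\frac{\ell_+}{2\tau_{\rm rec}}+O\Big(\delta+\nu+\frac\lambda G\Big)\Big]. \tag{10}
$$

*In between, $p_+=1-O(\delta^2)$ except during $O(G)$ steps. The same holds with the populations exchanged and $b$ replaced by $-b$.*

*Proof.* Put $\eta=\delta+\nu$, and introduce

$$
w=G+b_0-H,\qquad y=\frac{Y_-}{\Theta e^{b_0}} .
$$

By (5) and the definition of $\Theta$,

$$
w(t+1)=G(1-r_+)+Gr_--(b-b_0),\qquad
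Gp_-Y_-=\frac{y\,e^{w-1}}{1+e^{-H}}. \tag{11}
$$

Let $t_1$ be the first time after $t_0$ at which $w>3$, or $t_0+\lfloor BL\rfloor$ if that is earlier. At all times considered in this proof, $f_\pm\ge\frac43f_*-O(\lambda)$, so (7) and (8) apply.

*Step 1: the quiet stage.* For $t_0\le t<t_1$ we have $p_-=O(e^{-G})=O(\delta^2)$. Since $\Delta X_-\le1$, we also have $X_-=O(L)$ and $y=O(1)$. Hence $r_-=O(1/G)$.

Equation (8) for the active population reads

$$
\Delta Y_+=-F_+(Y_+-1)+O\big(k\delta_1(1+Y_+)\big).
$$

It follows that $Y_+\ge1-O(\delta_1)$ up to time $t_1$. It also follows that $Y_+=1+O(\delta_1)$ after a transient of $n_0=O(G/k)=o(\delta L)$ steps. Because $G\delta_1=o(\delta)$, (7) and (11) give

$$
w(t+1)\le y\,e^{w-1}+\eta\qquad(t_0\le t<t_1), \tag{12}
$$

$$
w(t+1)\ge y\,e^{w-1}-\eta\qquad(t_0+n_0\le t<t_1). \tag{13}
$$

Moreover, $\Delta X_-=1-O(1/G)$ and $X_-\Delta F_-=O(k\lambda)$. Thus $y$ increases from $y(t_0)\le2\delta$ in steps $\Delta y=(f_-+o(1))/L\ge f_*/L$.

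*Step 2: the threshold.* We have $w(t_0)<0$. Suppose that $y+3\eta\le1$ and that $w\le W_*:=W(y+3\eta)$. Then (12) gives

$$
w(t+1)\le W_*-3\eta e^{W_*-1}+\eta\le W_* .
$$

By induction, $w\le W(y+3\eta)$ as long as $y\le1-3\eta$.

For the opposite bound, fix $s$ with $t_0+n_0<s<t_1$. Define $v_0=-\eta$ and $v_{n+1}=y(s)e^{v_n-1}-\eta$. By (13) and the monotonicity of $y$, we have $w(s+n)\ge v_n$ while $s+n\le t_1$. The sequence $v_n$ is nondecreasing, and

$$
v_{n+1}-v_n=e^{v_n-1}\big[y(s)-v_ne^{1-v_n}\big]-\eta\ge\eta
$$

whenever $v_ne^{1-v_n}\le y(s)-6\eta$.

Take $n_1=\lceil4/\eta\rceil$. Then $v_{n_1}\ge W(y(s)-6\eta)-\eta$. If $y(s)\ge1+6\eta$, then even $v_{n_1}>3$, because $ve^{1-v}\le1$ for all $v$. During $n_1=o(\delta L)$ steps, $y$ changes by $o(\delta)$.

We conclude that $w$ exceeds $3$ before time $t_0+\lfloor BL\rfloor$, that $y(t_1)=1+O(\eta)$, and that

$$
W(y-7\eta)-\eta\le w\le W(y+3\eta) \tag{14}
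$$

at all but $O(\eta L)$ of the times in $[t_0,t_1]$.

*Step 3: the duration.* Put

$$
X_1=X_-(t_1)=\frac{Le^{b_0}}{f_-(t_1)}\,(1+O(\eta)).
$$

Then $y=X_-/X_1+O(\eta+\lambda)$ throughout the quiet stage, and $X_-(t_0)=O(\delta L)$. After the transient, (11) gives $Gr_-(t)=w(t+1)+O(\eta)$. By (5),

$$
t_1-t_0=\sum_{t=t_0}^{t_1-1}\frac{\Delta X_-}{1-X_-/\tau_{\rm rec}-r_-}.
$$

Insert (14). The exceptional times cause an error $O(\eta L)$. Up to this error, the sum lies between Riemann sums of bounded monotone functions of $v=X_-/X_1$, with mesh $O(1/L)$. Since $W$ is monotone and bounded, shifting its argument by $O(\eta+\lambda)$ changes the corresponding integrals by $O((\eta+\lambda)/G)$. Hence

$$
\begin{aligned}
t_1-t_0&=X_1\Big[\int_0^1\frac{dv}{1-vX_1/\tau_{\rm rec}-W(v)/G}+O\Big(\eta+\frac\lambda G\Big)\Big]\\
&=cX_1\Big[1+\frac{X_1}{2\tau_{\rm rec}}+O\Big(\eta+\frac\lambda G\Big)\Big].
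\end{aligned} \tag{15}
$$

*Step 4: the switch.* During the $3G$ steps after $t_1$, (8) shows that each efficacy changes by a factor $1+O(Gk)$. So $Y_+=1+o(1/G)$ and $y=1+o(1)$, and therefore $G(1-r_+)\ge-o(1)$. While $H\ge0$ and $w\ge3$, (11) gives

$$
w(t+1)\ge\big(\tfrac12-o(1)\big)e^{w-1}\ge w+\tfrac12 ,
$$

since $e^2/2>3.6$.

Thus $H<0$ within $2G$ steps. At that moment $p_->1/2$, so $r_-\ge\Theta/3$, and one step later $H\le-G-1$. This is a $-$ onset. Finally, $X_1=\ell_+(1+O(1/G))$, and the last $O(G)$ steps change the duration and $f_-$ by relative amounts $o(\delta)$. So (15) implies (10). ∎

We now join the visits together. The slow variable is

$$
z(t)=\ln\frac{F_+(t)}{F_-(t)} .
$$

Let $t^*$ be the first time $t\ge0$ at which $|\tanh(z/2)|>m_1$, or $\lfloor\tau^2\rfloor$ if that is earlier. Let $V=\sum_{t\ge0}|\Delta b(t)|$ be the total variation of the stimulus.

**Theorem 4.** *Assume (3), $N\ge\tau^3$ and $|b|\le\tau^{-a}$, and let $\tau$ be large. With probability at least $1-1/\tau$, the following holds for all $3\le t\le t^*$.*

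*(a) Time is divided into cycles, each made of one visit to the pattern and one to the antipattern. During these visits $m=\pm1+O(\delta)$, except for $O(G)$ steps. Let $\bar m(t)$ be the average of $m$ over the cycle that contains $t$, and let $\ell_\pm$ be the durations of its two visits. Then*

$$
\bar m(t)=\tanh\frac{z(t)}2+O(\tau^{-a/2}),\qquad
\ell_\pm=\frac{2L}{1\mp\bar m}\,\big(1+O(1/G)\big). \tag{16}
$$

*(b) The slow variable satisfies*

$$
z(t)=2\,\mathrm{artanh}\,m_0+\frac1{\tau_{\rm fac}}\sum_{s=0}^{t-1}
\Big[2b(s)-k\tanh\frac{z(s)}2+\lambda\sinh z(s)\Big]+\mathcal R(t), \tag{17}
$$

*where*

$$
\mathcal R(t)=O\Big(k+\delta+\lambda(1+V)+\frac1{\tau_{\rm fac}}\sum_{s=0}^{t-1}\Big[\delta+b(s)^2+\frac{k+\lambda}{G}\Big]\Big).
$$

*The same statements hold, deterministically, for the mean-field map.*

*Proof.* *Step 1: the first onset.* During the second half of the cue, (6) gives $f_\pm=(1\pm m_0)/2+O(k+\delta)$. Over that period, (8) contracts $Y_\pm-1/p_\pm$ at a rate of order $k$, with an error $O(k\delta_1)$ per step. Since $Y_\pm\le\tau$ and $kt_c\ge G^2$, we obtain

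$$
Y_\pm(0)=\frac2{1\pm m_0}+O(\delta_1),\qquad
r_\pm(0)=1+O(\delta_1),\qquad
z(0)=2\,\mathrm{artanh}\,m_0+O(k+\delta).
$$

By symmetry we may take $m_0<0$, so that $Y_+>2>Y_-$ with fixed margins. The efficacies change by $o(1)$ in three steps. Then (5) and (7) give, in turn,

$$
H(1)=o(1),\qquad H(2)=G\big[\tfrac12(Y_+-Y_-)+o(1)\big],\qquad H(3)=G[Y_++o(1)].
$$

So $t=3$ is a $+$ onset.

Adding the two equations (6), and using $p_++p_-=1$, shows that

$$
f_++f_-=1+O(k+\delta)\qquad\text{for all }t\ge0. \tag{18}
$$

Hence $f_\pm\ge2f_*-o(1)$ up to time $t^*+O(L)$. Lemma 3 can therefore be applied repeatedly, and it produces cycles that cover $[3,t^*]$.

*Step 2: one cycle, to leading order.* Consider consecutive onsets $t<t'<t''$ with signs $+,-,+$. Put $\ell=t''-t$ and $D_\pm=\ell_\pm/\ell$. Let $\bar f_\pm$ be the averages of $f_\pm$ over the cycle, and let $\bar z=\ln(\bar f_+/\bar f_-)$. Within the cycle, $f_\pm=\bar f_\pm+O(\lambda)$ and $z=\bar z+O(\lambda)$.

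Let $\nu$ now be the maximum of $|b(s)-b(t)|$ over $t\le s\le t+3BL$, and put

$$
\sigma=|b(t)|+\nu+k+\lambda+\delta,\qquad
E=\delta+\nu+b(t)^2+\frac{k+\lambda}G .
$$

Note that $\sigma=O(\tau^{-a/2})$ and $\sigma^2=O(E)$.

By (10), $D_+/D_-=(\bar f_+/\bar f_-)(1+O(\sigma))$. With (18), this gives

$$
D_\pm=\bar f_\pm+O(\sigma),\qquad D_+-D_-=\tanh(\bar z/2)+O(\sigma). \tag{19}
$$

Since $\bar m=D_+-D_-+O(\delta)$, part (a) follows from (10) and (19). Summing (6) over the cycle also gives

$$
\frac{\tau_{\rm fac}}{\ell}\,[f_\pm(t'')-f_\pm(t)]
=D_\pm(1-k\bar f_\pm)-\bar f_\pm+O(\delta+k\lambda)=O(\sigma). \tag{20}
$$

*Step 3: the corrections.* By (6), each $f_\pm$ is piecewise linear on the cycle, up to an error $O(\lambda\sigma)$. Its slope is $-\bar f_\pm/\tau_{\rm fac}$ while its population is silent, and $(1-\bar f_\pm)/\tau_{\rm fac}$ while it is active. By (20), it returns to its initial value up to $O(\lambda\sigma)$. To that accuracy, its average is therefore halfway between its two extremes:

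$$
f_-(t')=\bar f_-\Big(1-\frac{\ell_+}{2\tau_{\rm fac}}\Big)+O(\lambda\sigma),\qquad
f_+(t'')=\bar f_+\Big(1-\frac{\ell_-}{2\tau_{\rm fac}}\Big)+O(\lambda\sigma).
$$

Insert these values in (10) and in its counterpart for $\ell_-$. The factor $cL$ cancels in the ratio, and

$$
\begin{aligned}
\ln\frac{D_+}{D_-}
&=\bar z+2b(t)+\frac{\ell_+-\ell_-}{2}\Big(\frac1{\tau_{\rm rec}}+\frac1{\tau_{\rm fac}}\Big)+O(E)\\
&=\bar z+2b(t)+\lambda\sinh\bar z+O(E).
\end{aligned} \tag{21}
$$

The second line uses $\ell_\pm=L(1+e^{\pm\bar z})+O(L/G)$, which follows from (16).

Now divide (20) by $\bar f_\pm$ and subtract the two equations. This gives

$$
\frac{\tau_{\rm fac}}{\ell}\,[z(t'')-z(t)]
=\frac{D_+}{\bar f_+}-\frac{D_-}{\bar f_-}-k(D_+-D_-)+O(E).
$$

Let $\rho=\bar f_+/(\bar f_++\bar f_-)$, so that $\bar z=\ln[\rho/(1-\rho)]$. By (18), (19) and Taylor's formula,

$$
\frac{D_+}{\bar f_+}-\frac{D_-}{\bar f_-}
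=\frac{D_+-\rho}{(\bar f_++\bar f_-)\,\rho(1-\rho)}
=\ln\frac{D_+}{D_-}-\bar z+O(\sigma^2).
$$

When (21) is inserted, the terms in $\bar z$ cancel. This cancellation removes the leak of order $1/\tau_{\rm fac}$, and leaves

$$
z(t'')-z(t)=\frac{\ell}{\tau_{\rm fac}}\Big[2b(t)-k\tanh\frac{\bar z}2+\lambda\sinh\bar z+O(E)\Big]. \tag{22}
$$

*Step 4: summation.* In (22), and in $E$, we may replace $b(t)$ and $\bar z$ by $b(s)$ and $z(s)$ for any $s$ in the cycle, at a cost $O(E)$ inside the bracket. Sum over the cycles.

Each $\nu$ is at most the variation of $b$ on a window of length $3BL$. These windows have bounded overlap, because $\ell\asymp L$. So the terms in $\nu$ contribute $O(\lambda V)$ in total. The first three steps and a final incomplete cycle contribute $O(\lambda)$. Together with the value of $z(0)$, this proves (17). ∎

If the error terms are omitted, (16) and (17) amount to the equation

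$$
\tau_{\rm fac}\frac{d\bar m}{dt}=(1-\bar m^2)\Big(4\beta I-\frac k2\,\bar m\Big)+\lambda\,\bar m .
$$

Both $k$ and $\lambda$ are small by (3), so the stimulus is integrated with very little leak. The precise statement is as follows.

**Corollary 5 (storage and integration).** *In the setting of Theorem 4, suppose that $V\le\tau^{a/2}$ and $\sum_s|b(s)|\le A\tau_{\rm fac}$ for a fixed $A$. Then, with probability at least $1-1/\tau$,*

$$
\bar m(t)=\tanh\Big[\mathrm{artanh}\,m_0+\frac{4\beta}{\tau_{\rm fac}}\sum_{s=0}^{t-1}I(s)\Big]+O(\tau^{-a/6})
$$

*for all $3\le t\le\tau^{a/3}\tau_{\rm fac}$, with a constant depending on $a$, $m_0$ and $A$. In particular, without a stimulus, $\bar m(t)=m_0+o(1)$ over this whole interval.*

*Proof.* Choose $m_1$ with $\mathrm{artanh}\,m_1=\mathrm{artanh}|m_0|+A+1$. Up to the smaller of $t^*$ and $\tau^{a/3}\tau_{\rm fac}$, the remainder in (17) and the terms in $k$ and $\lambda$ add up to $O(\tau^{-a/6})$. So $|\tanh(z/2)|$ stays below $m_1$. Since also $\tau^{a/3}\tau_{\rm fac}=o(\tau^2)$, the time $t^*$ is not reached. Now apply (16). ∎

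The theorem also describes how the stored value is lost.

**Corollary 6 (lifetime).** *In the setting of Theorem 4, let $I=0$. The following statements hold with probability tending to one.*

*(a) If $\delta+\lambda=o(k)$, then for each fixed $A$, uniformly for $3\le t\le A/U$,*

$$
\frac{\bar m(t)}{\sqrt{1-\bar m(t)^2}}=\frac{m_0}{\sqrt{1-m_0^2}}\;e^{-Ut/2}+o(1).
$$

*(b) If $\delta+k=o(\lambda)$, then $\bar m(t)=m_0e^{\lambda t/\tau_{\rm fac}}+o(1)$, uniformly for $t\ge3$ as long as $|m_0|e^{\lambda t/\tau_{\rm fac}}$ stays below a fixed number less than one.*

*Proof.* Measure time in units of $\tau_{\rm fac}/k=1/U$ in case (a), and in units of $\tau_{\rm fac}/\lambda$ in case (b). Both units are $o(\tau^2)$, because (3) implies $k,\lambda\ge\tau^{2a-1}$. On bounded intervals of rescaled time, (17) is the integral form of $z'=-\tanh(z/2)$ or of $z'=\sinh z$, respectively, with an error $o(1)$.

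Along the first equation $\sinh(z/2)$ decays at rate $1/2$. Along the second $\tanh(z/2)$ grows at rate $1$. Choose $m_1$ above the largest value of $|\tanh(z/2)|$ on the relevant solution. Gronwall's inequality shows that $z$ follows this solution and that $t^*$ is not reached. Then (16) gives the result. ∎

Example (4) falls under case (a). There, both synaptic time constants equal $\tau$ and the mean-field map has no stable fixed point. Nevertheless, the network forgets the quality of its cue with time constant $2\tau^{8/7}$. More generally, the forgetting time in case (a) is $2/U$, independently of $T$, $\tau_{\rm rec}$ and $\tau_{\rm fac}$ to leading order.

## 4 Conclusion

In the regime (3), a network that stores one balanced binary pattern acts as an analog memory and as an integrator. At almost every instant it displays the pattern or the antipattern with few errors, and the analog value resides in the timing of the switches. The two synaptic mechanisms have complementary roles. Depression converts a ratio of release probabilities into a ratio of dwell times, and facilitation converts it back. Proposition 2 explains why an analysis of the fixed points does not reveal this behaviour.

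Two numerical observations of Torres et al. (2007) have explicit counterparts here. First, by (16), the switching frequency is asymptotic to

$$
\tfrac14\,(1-\bar m^2)\,G\,e^{1-G}\,U\tau_{\rm fac},
$$

which is proportional to the facilitation time. Second, the sensitivity to weak stimuli takes the form of accumulation: by Corollary 5, each step adds $8\beta I/\tau_{\rm fac}$ to the log-odds of finding the network in the pattern. Suppose that these increments are the log-likelihood ratios of conditionally independent observations, and that they satisfy the hypotheses of that corollary. Then the share of time spent in the pattern approximates the posterior probability, with the cue as the prior. This supplies a memory of past evidence for the sampling picture of Moreno-Bote et al. (2011).

The results are asymptotic, and they do not cover values such as $U=0.1$ that were used in the original simulations. They also rely on the symmetry between the two populations and on stimuli of limited total variation. It remains open how large the effect is at physiological parameters, and whether it extends to many stored patterns.
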